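# ANOVA terms of two-stage integrands: sharp mixed smoothness with and without a geometric condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leövey and Römisch showed that the second order ANOVA approximation of a linear two-stage integrand has mixed Sobolev smoothness if the marginal densities are $C^1$ and no kink is parallel to a coordinate axis. We prove fractional mixed smoothness for the ANOVA terms of every order, assuming $d$ independent components with finite moments of all orders. As a consequence, scrambled nets integrate the ANOVA approximation of order $s$ with root mean square error $O(n^{-1+\delta})$ in three cases:

- $s=3$, with no density and no geometric condition;
- $s=\min\{5,d-1\}$, under their geometric condition and for $C^1$ densities with mild decay;
- $s=\lfloor 2d/3\rfloor+1$, for nondegenerate normal data and almost every factorization of the covariance matrix.

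For $d\ge4$ none of these orders can be increased. The estimates are uniform over compact sets of decisions, in the last two cases provided that the technology matrix is deterministic.

## 1 Introduction

- To solve a stochastic program numerically, one replaces the distribution of its $d$-dimensional random vector by $n$ scenarios. Monte Carlo sampling gives the quadrature error $O(n^{-1/2})$. Randomized Quasi-Monte Carlo (QMC) methods give $O(n^{-1+\delta})$ if the integrand has square integrable mixed first derivatives (Kuo 03).

- Two-stage integrands have kinks and in general lack such derivatives. Their ANOVA terms may be smoother, because they are obtained by integration (Griebel-Kuo-Sloan 13).

- The basic result for linear two-stage programs states that the second order ANOVA approximation $f^{(2)}$ belongs to $W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$ (Leövey-Römisch 15, Heitsch-Leövey-Römisch 16). It assumes $C^1$ densities and the geometric condition (A4) of Section 4, and it supports QMC when the effective superposition dimension is at most 2. Conditions for weak differentiability of higher order terms were later given for mixed-integer models (Leövey-Römisch 21).

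- For randomized rules, mixed smoothness close to $1/2$ already gives a rate close to $n^{-1}$. For scrambled nets this is expressed by generalized Vitali variations (Dick-Pillichshammer 10, Chapter 13; see also Liu 25). For lattice rules see Kritzer-Kuo-Nuyens-Ullrich 19.

We introduce geometric conditions of order $r=0,1,2,\dots$. Order 0 is void, and order 1 follows from (A4) for each fixed decision. Assume independent components with all moments, the condition of order $r$ and, if $r\ge1$, decaying $C^r$ densities. Theorem 5 then shows that an ANOVA term of order $s$, transformed to the unit cube, has every mixed smoothness below

$$\alpha(r,s):=\min\Big\{\frac12,\ \frac{2r+3}{2s}\Big\}.$$

Proposition 7 shows that this value is sharp whenever it is less than $1/2$. The choices $r=0$, $r=1$ and $r=d-s$ give the three orders in the abstract. The proof multiplies a supremum bound in $r+1$ variables by a variation bound in $r+2$ other variables.

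For convex integrands whose coordinatewise Lipschitz constants decay fast enough, the third order estimate does not depend on $d$ (Theorem 6). Theorem 8 gives error estimates for optimal values.

## 2 Quasi-Monte Carlo methods

Let $D=\{1,\dots,d\}$ and $I_d(g)=\int_{[0,1]^d}g(z)\,dz$. For $0<\alpha<\frac12$ and weights $1\ge\gamma_1\ge\gamma_2\ge\dots>0$, the space $W^\alpha_{2,\mathrm{mix}}$ is defined through Fourier coefficients by the norm

$$\|g\|_{\alpha,\gamma}^2=\sum_{\omega\in\mathbb Z^d}|\hat g(\omega)|^2\prod_{j\in\operatorname{supp}\omega}\gamma_j^{-1}|\omega_j|^{2\alpha}.$$

Let $\Pi^j_l$ denote averaging in $z_j$ over the dyadic intervals of length $2^{-l}$, and put $\Pi^j_{-1}=0$. The Haar projections

$$H_k=\prod_{j\in D}(\Pi^j_{k_j}-\Pi^j_{k_j-1})\qquad(k\in\mathbb N_0^d)$$

decompose $L_2$ orthogonally. We write $|k|=\sum_jk_j$. The classical Haar characterization of Sobolev spaces of order $\alpha<\frac12$ (see Triebel 10) gives, by taking tensor products,

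$$\sum_{\operatorname{supp}\omega=u}|\hat g(\omega)|^2\prod_{j\in u}|\omega_j|^{2\alpha}\asymp\sum_{\operatorname{supp}k=u}4^{\alpha|k|}\|H_kg\|_2^2\qquad(u\subseteq D).\tag{1}$$

The constants depend only on $\alpha$ and $|u|$.

### Randomized lattice rules

**Theorem** (Kritzer-Kuo-Nuyens-Ullrich 19, Theorem 11). There is a randomly shifted lattice rule, with a random prime number of points not exceeding $n$ and a random generator, with the following property. For $0<\alpha'<\alpha$ and large $n$, its root mean square error is at most $Cn^{-1/2-\alpha'}\|g\|_{\alpha,\gamma}$. The bound does not depend on $d$ if $\sum_j\gamma_j^{1/(2\alpha)}<\infty$.

### Scrambled nets

Let $a^1,\dots,a^n$, $n=2^m$, be a $(t,m,d)$-net in base 2. Thus every dyadic box of volume $2^{t-m}$ contains $2^t$ points. We keep $t$ fixed.

Nested scrambling (Owen 95) uses independent uniform signs $\pi_{j,I}$, one for each $j\in D$ and each dyadic interval $I$. The $l$th digit of $a^i_j$ is flipped if $\pi_{j,I}=-1$ for the interval $I\ni a^i_j$ of length $2^{1-l}$. Each resulting point $z^i$ is uniformly distributed. We put $Q_n(g)=n^{-1}\sum_ig(z^i)$.

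Let $k\ne0$ have support $u$. A *$k$-cell* is a dyadic box $E=\prod_jE_j$ with $|E_j|=2^{1-k_j}$ for $j\in u$ and $E_j=[0,1)$ otherwise. Put

$$\chi_k(z)=\prod_{j\in u}(-1)^{\lfloor2^{k_j}z_j\rfloor},\qquad M_k(E)=\sum_{a^i\in E}\chi_k(a^i).$$

On $E$ we have $H_kg=c_k(E)\chi_k$, where $c_k(E)$ is the mean of $\chi_kg$ over $E$. In particular, $H_k$ is a contraction in every $L_p$. In this notation the variance formula of Owen 97 reads

$$\mathbb E|Q_n(g)-I_d(g)|^2=n^{-2}\sum_{k\ne0}\|H_kg\|_2^2\sum_EM_k(E)^2.\tag{2}$$

The next lemma serves only to obtain estimates that are uniform in the decision.

**Lemma 1.** Let $k\neq0$, $p\in\{2,4,8,\dots\}$, $g\in L_p$ and $\phi=H_kg$. If $|k|\le m-t$, then $Q_n(\phi)=0$ almost surely. In general, with $C=C(p,t,d)$,

$$\|Q_n(\phi)\|_p\le C|k|^C\big(n^{-1/2}\|\phi\|_2+n^{-1+1/p}\|\phi\|_p\big).$$

*Proof.* Scrambling moves a $k$-cell $E$ to a $k$-cell $E'$. The latter depends only on the signs $\pi_{j,I}$ with $j\in u$ and $|I|>2^{1-k_j}$. Almost surely,

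$$nQ_n(\phi)=\sum_EM_k(E)\,c_k(E')\prod_{j\in u}\pi_{j,E_j}.$$

If $|k|\le m-t$, the net property gives $M_k(E)=0$. Otherwise $E$ contains $n_E\le2^{t+d}$ points, and so $M_k(E)^2\le2^{t+d}n_E$.

The $L_p$-norm of a polynomial of degree at most $d$ in independent uniform signs is at most $(p-1)^{d/2}$ times its $L_2$-norm (Bonami 70). Applying this conditionally on the cells $E'$, we obtain

$$\|Q_n(\phi)\|_p\le Cn^{-1/2}\|Q_n(\phi^2)\|_{p/2}^{1/2}.$$

This settles $p=2$. For $p\ge4$, put $N_b=n^{1/b}\|\phi\|_b$. Apply the assertion for $p/2$ to the nonconstant terms of the finite sum $\phi^2=\sum_{k'\le k}H_{k'}(\phi^2)$. This gives

$$\|Q_n(\phi^2)\|_{p/2}\le C|k|^Cn^{-1}(N_2^2+N_4^2+N_p^2).$$

Hölder's inequality yields $N_4\le\max\{N_2,N_p\}$, which completes the induction. ∎

## 3 ANOVA decomposition of multivariate functions

Let $P=\mu_1\otimes\dots\otimes\mu_d$ have finite moments of all orders. After translating and deleting constant components, we may assume that each $\mu_j$ is centred and is not a point mass. The convex hull $B$ of the support of $P$ is then a box, possibly unbounded, with $0$ in its interior. Put $B_R=B\cap[-R,R]^d$.

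Let $P_j$ denote integration in $\xi_j$ with respect to $\mu_j$, and let $P_{-u}=\prod_{j\notin u}P_j$. The ANOVA terms and approximations of $f$ are

$$f_u=\prod_{j\in u}(I-P_j)\,P_{-u}f,\qquad f^{(s)}=\sum_{|u|\le s}f_u.$$

The effective superposition dimension $d_S(\varepsilon)$ is the least $s$ with $\|f-f^{(s)}\|^2_{L_2(P)}\le\varepsilon\sigma^2(f)$, where $\sigma^2(f)$ is the variance of $f$.

Let $\varphi^{-1}$ be the vector of the quantile functions of the $\mu_j$, and put $g=f\circ\varphi^{-1}$. Then

$$g_u=f_u\circ\varphi^{-1}=\sum_{\operatorname{supp}k=u}H_kg,\qquad H_kg=H_k\big((P_{-u}f)\circ\varphi^{-1}\big)\quad\text{if }\operatorname{supp}k=u.\tag{3}$$

We work with mixed differences, so no regularity of $\varphi^{-1}$ is needed. For $w\subseteq D$ let

$$\Delta_wF(\xi,\xi')=\sum_{v\subseteq w}(-1)^{|w\setminus v|}F(\xi'_v,\xi_{-v}).$$

The Vitali variation $V_w(F;B_R)$ is the supremum of the sums $\sum|\Delta_wF|$ over grids in $B_R$. A grid is a product of finite families of non-overlapping intervals in the variables $w$. The remaining variables are frozen at arbitrary values.

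**Definition.** A continuous function $F$ on $B$ that depends only on $\xi_u$ has property $(V_r)$ if there is $K\ge1$ such that for all $R\ge1$ and $w\subseteq u$:

(i) $|\Delta_wF(\xi,\xi')|\le KR^K\prod_{j\in w}|\xi_j-\xi'_j|$ for $\xi,\xi'\in B_R$, if $0\le|w|\le r+1$;

(ii) $V_w(F;B_R)\le KR^K$, if $1\le|w|\le r+2$.

**Proposition 2.** Let $F$ have property $(V_r)$, and let $s=|u|\ge1$ and $\alpha<\alpha(r,s)$. Then

$$\|H_k(F\circ\varphi^{-1})\|_2\le C2^{-\alpha|k|}\qquad(\operatorname{supp}k=u).$$

The constant depends only on $K,r,s,\alpha$ and the moments of $\mu_j$, $j\in u$.

*Proof.* We discard the variables outside $u$. Let $w$ consist of the indices of the $\min\{s,2r+3\}$ largest entries of $k$. Put $n_j=2^{k_j-1}$, so that

$$N:=\prod_{j\in w}n_j\ge2^{2\alpha(r,s)|k|-s}.$$

Split $w$ into disjoint sets $w_1,w_2$ with $1\le|w_1|\le r+2$ and $|w_2|\le r+1$.

Take independent uniform variables $\tau_j,\tau'_j\in(0,1)$ and $i_j\in\{0,\dots,n_j-1\}$. Set

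$$z_j=\frac{i_j+\tau_j}{n_j},\quad z'_j=\frac{i_j+\tau'_j}{n_j}\quad(j\in w),\qquad z_j=z_j'=\tau_j\quad(j\notin w).$$

Put $\xi=\varphi^{-1}(z)$ and $\xi'=\varphi^{-1}(z')$. Up to sign, $\mathbb E[\Delta_wF(\xi,\xi')\mid z]$ is the result of applying $\prod_{j\in w}(I-\Pi^j_{k_j-1})$ to $F\circ\varphi^{-1}$. Composing $H_k$ with this operator gives $H_k$. Hence

$$\|H_k(F\circ\varphi^{-1})\|_2^2\le\mathbb E|\Delta_wF(\xi,\xi')|^2.$$

Let $\Omega$ be the event $\{\xi,\xi'\in B_R\}$, and fix $\tau,\tau'$. The indices $i$ for which $\Omega$ occurs form a product set. Since quantile functions are monotone, the intervals between $\xi_j$ and $\xi'_j$ that belong to different values of $i_j$ do not overlap. For fixed $i_{w_2}$, properties (i) and (ii) therefore give

$$\max_{i_{w_1}}1_\Omega|\Delta_wF|\le2^{|w_1|}KR^K\prod_{j\in w_2}|\xi_j-\xi_j'|,\qquad\sum_{i_{w_1}}1_\Omega|\Delta_wF|\le2^{|w_2|}KR^K.$$

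We multiply these bounds and sum over the admissible $i_{w_2}$:

$$\sum_i1_\Omega|\Delta_wF|^2\le2^{|w|}K^2R^{2K}(2R)^{|w_2|}.\tag{4}$$

Each index $i$ has probability $1/N$. By (i) with $w=\emptyset$, the function $F$ grows at most polynomially. Thus the complement of $\Omega$ contributes at most $C_pR^{-p}$ to the expectation, for every $p$. Altogether,

$$\mathbb E|\Delta_wF|^2\le C_p\big(R^{2K+s}N^{-1}+R^{-p}\big).$$

Choose $R=N^{1/p}$ with $p$ large. ∎

## 4 Two-stage linear stochastic programs

We study

$$v(P)=\min_{x\in X}\int_\Xi f_x(\xi)\,P(d\xi),\qquad f_x(\xi)=\langle c,x\rangle+\Phi\big(q(\xi),h(\xi)-T(\xi)x\big),$$

where $\Phi(q,h)=\inf\{\langle q,y\rangle:Wy=h,\ y\ge0\}$. The data $q,h,T$ are affine in $\xi$, and $\Xi\subseteq\mathbb R^d$ is a convex polyhedron carrying $P$. The set $X\subset\mathbb R^{m_1}$ is nonempty and compact. Statements about a fixed decision are obtained by taking $X$ to be a singleton.

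**Assumptions:**

**(A1)** The second-stage program is primal and dual feasible for all $(x,\xi)\in X\times\Xi$.

**(A2)** $P$ is a product measure with finite moments of all orders.

We keep the normalization of Section 3 and note that $B\subseteq\Xi$.

The function $\Phi$ is continuous on the convex cone where it is finite. This cone is a union of finitely many polyhedral cones $\mathcal K_1,\dots,\mathcal K_\ell$, on each of which $\Phi$ is bilinear (Walkup-Wets 69; see Leövey-Römisch 15). Hence $f_x$ is continuous, and on each piece

$$\Xi_j(x)=\{\xi\in\Xi:(q(\xi),h(\xi)-T(\xi)x)\in\mathcal K_j\}$$

it is a polynomial of degree at most 2, with coefficients bounded uniformly in $x$. It also follows that

$$|f_x(\xi)-f_{x'}(\xi)|\le C(1+|\xi|^2)\,|x-x'|.\tag{5}$$

Consider two full-dimensional pieces that carry different polynomials and have a $(d-1)$-dimensional intersection. We call the affine hull of this intersection a *kink hyperplane*. Let $\mathcal E(x)$ be the set of kink hyperplanes. It has at most $\ell^2$ members.

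**Lemma 3.** The function $f_x$ is a single polynomial on each component of $\operatorname{int}\Xi\setminus\bigcup\mathcal E(x)$. If $T$ is constant, the unit normals of all kink hyperplanes lie in a finite set that does not depend on $x$.

*Proof.* The full-dimensional pieces cover $\Xi$. Their facet hyperplanes cut a given component into cells, each contained in a piece. The component is open and convex, so any two cells are joined by a chain of cells with common facets inside it. If the polynomial changed across such a facet, a kink hyperplane would meet the component, which is impossible.

Every kink hyperplane contains a facet of a piece. For constant $T$, the inequalities defining the pieces involve $x$ only in their right-hand sides. ∎

The geometric condition of Leövey and Römisch enters in the following form.

**(A4)** No kink hyperplane is parallel to a coordinate axis. Equivalently, their normals have no zero entries.

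## 5 ANOVA decomposition of two-stage integrands

**Assumptions** for a set $u\subseteq D$ and an integer $r\ge1$:

**(A3$_r$)** For $j\notin u$, the measure $\mu_j$ has a density $\rho_j\in C^r(\mathbb R)$ with $|\rho_j^{(i)}(\theta)|\le C(1+|\theta|)^{-3}$ for $0\le i\le r$.

**(A4$_r$)** There is $\kappa>0$ with the following property for all $x\in X$. Every matrix whose rows are at most $r$ linearly independent unit normals of members of $\mathcal E(x)$ has a maximal minor of modulus at least $\kappa$ that uses only columns outside $u$.

Both assumptions are void for $r=0$. If $T$ is constant or $X$ is a singleton, there are only finitely many normals. Then (A4$_r$) just says that independent families of at most $r$ normals remain independent when the coordinates in $u$ are deleted.

**Proposition 4.** Assume (A1), (A2), (A3$_r$) and (A4$_r$). Then $F=P_{-u}f_x$ has property $(V_r)$, with $K$ independent of $x\in X$.

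The recursion (9) below is a regularized form of the familiar reduction of derivatives of polyhedral integrals to integrals over faces (cf. de Boor-Höllig 82).

*Proof.* For $r=0$ it suffices to treat $u=D$. Indeed, the bounds for $f_x$ can be applied with radius $\max\{R,\|\xi_{-u}\|_\infty\}$ and then integrated over $\xi_{-u}$.

We may therefore write $\xi=(\eta,\zeta)$, where $\eta=\xi_u$ and $\zeta=\xi_{-u}$ has the density $\rho=\prod_{j\notin u}\rho_j$. If $u=D$, all integrations over $\zeta$ are omitted. By dominated convergence $F$ is continuous, and $|F|\le CR^2$ on $B_R$.

*Step 1: regularization.* Write the kink hyperplanes as zero sets of $\lambda_\nu(\xi)=\langle a_\nu,\xi\rangle-b_\nu$, where $|a_\nu|=1$ and $\nu=1,\dots,N$. Fix $i\in u$. By Lemma 3, in $\operatorname{int}B$ and off the hyperplanes, $\partial_if_x$ is a sum of at most $2^N$ terms

$$A(\xi)\prod_\nu1\{\pm\lambda_\nu(\xi)>0\},$$

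where $A$ is affine with bounded coefficients.

Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,-\epsilon]$ and to 1 on $[\epsilon,\infty)$. Replace each indicator by $\vartheta(\pm\lambda_\nu)$ and integrate the sum against $\rho(\zeta)\,d\zeta$. Call the result $G_\epsilon(\eta)$. We claim that on $[-R,R]^u$

$$|\partial^\beta G_\epsilon|\le CR,\qquad\int_{-R}^R|\partial_j\partial^\beta G_\epsilon|\,d\eta_j\le CR^2\qquad(|\beta|\le r,\ j\in u).\tag{6}$$

Here and below $C$ does not depend on $x$, $\epsilon$ or $R$. It is enough to treat one term, and we absorb its signs into the $\lambda_\nu$.

*Step 2: a family of integrals.* A *weight of order $b$* is a function $\psi(\xi)=\sum_{|\beta|\le b}A_\beta(\xi)\,\partial^\beta\rho(\zeta)$, where the $A_\beta$ are affine with coefficients bounded by $C$. For $b\le r$ and $\eta\in[-R,R]^u$, assumption (A3$_r$) gives

$$|\psi(\xi)|\le CR\prod_{l\notin u}(1+|\zeta_l|)^{-2}.$$

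For an index set $S$ with linearly independent normals, put

$$J_{S,\psi}(\eta)=\int\psi\prod_{\nu\in S}\vartheta'(\lambda_\nu)\prod_{\nu\notin S}\vartheta(\lambda_\nu)\,d\zeta.$$

This integral has *level 0* if $S=\emptyset$ and $\psi$ has order 0. It has *level $b\ge1$* if $|S|\le b$ and $\psi$ has order $b-1$.

Suppose the level is $b\le r$. Let $v\subseteq D\setminus u$ be the set of columns of the minor provided by (A4$_r$), with $v=\emptyset$ if $S=\emptyset$. Substitute $(\lambda_\nu)_{\nu\in S}$ for $\zeta_v$. Since $\vartheta'\ge0$ has integral 1, we find

$$\int\prod_{l\notin u\cup v}(1+|\zeta_l|)^{-2}\prod_{\nu\in S}\vartheta'(\lambda_\nu)\,d\zeta\le C.\tag{7}$$

In particular, $|J_{S,\psi}|\le CR$.

*Step 3: differentiation.* Let $j\in u$. By Cramer's rule there is a vector $\tau$ with $|\tau|\le C$ such that $\tau-e_j$ is supported in $v$ and $\langle a_\nu,\tau\rangle=0$ for $\nu\in S$. A translation of $\zeta$ gives

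$$J_{S,\psi}(\eta+\theta e_j)=\int\psi(\xi+\theta\tau)\prod_{\nu\in S}\vartheta'(\lambda_\nu(\xi))\prod_{\nu\notin S}\vartheta\big(\lambda_\nu(\xi)+\theta\langle a_\nu,\tau\rangle\big)\,d\zeta.\tag{8}$$

The weight $\partial_\tau\psi$ has order $b$. This also holds for $b=0$, because then $\tau=e_j$. We may thus differentiate under the integral sign:

$$\partial_jJ_{S,\psi}=J_{S,\partial_\tau\psi}+\sum_{\nu:\ \langle a_\nu,\tau\rangle\ne0}\langle a_\nu,\tau\rangle\,J_{S\cup\{\nu\},\psi}.\tag{9}$$

A normal with $\langle a_\nu,\tau\rangle\ne0$ is independent of the normals in $S$. So all integrals on the right have level $b+1$. By induction, $\partial^\beta G_\epsilon$ is a combination of boundedly many integrals of level $|\beta|$ with bounded coefficients. This proves the first bound in (6).

For the second bound, take an integral of level at most $r$, and let $\theta$ in (8) range over $\{|\eta_j+\theta|\le R\}$. Only the coordinates in $v\cup\{j\}$ move. Hence $\psi$ and $\partial_\tau\psi$ are bounded along the segment by $CR\prod_{l\notin u\cup v}(1+|\zeta_l|)^{-2}$. Each factor $\vartheta$ is monotone in $\theta$ with values in $[0,1]$, and the factors $\vartheta'$ do not depend on $\theta$. The variation in $\theta$ of the integrand of (8) is therefore at most $CR^2$ times the integrand of (7). Integration over $\zeta$ completes the proof of (6).

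*Step 4: passage to the limit.* Almost every line in direction $e_i$ meets the hyperplanes in finitely many points. Let $i\in w\subseteq u$. By Fubini's theorem and dominated convergence, for almost all $\eta,\eta'$ in the projection of $B$,

$$\Delta_wF(\eta,\eta')=\lim_{\epsilon\to0}\int_{\eta_w}^{\eta'_w}\Big(\prod_{j\in w\setminus\{i\}}\partial_j\Big)G_\epsilon.$$

For $|w|\le r+1$, the first bound in (6) gives (i), and hence (ii). For $|w|=r+2$, the second bound shows that a sum over a grid is at most $CR^2(2R)^{r+1}$. These estimates hold for almost all end points and frozen values. By continuity of $F$ they hold for all of them. ∎

We write $g_x=f_x\circ\varphi^{-1}$ and denote its ANOVA terms by $g_{x,u}$.

**Theorem 5.** Assume (A1) and (A2). Let $\emptyset\ne u\subseteq D$ and $r\ge0$ satisfy (A3$_r$) and (A4$_r$). Then for $0<\alpha<\alpha(r,|u|)$,

$$\sup_{x\in X}\|H_kg_x\|_2\le C2^{-\alpha|k|}\quad(\operatorname{supp}k=u)\qquad\text{and}\qquad\sup_{x\in X}\|g_{x,u}\|_{\alpha,\gamma}<\infty.$$

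In particular, $\{g_x^{(s)}:x\in X\}$ is bounded in $W^\alpha_{2,\mathrm{mix}}$ for every $\alpha<\frac12$ in each of the following cases. In (b) and (c) we assume that $T$ is constant or $X$ is a singleton.

**(a)** $s=3$, with no further assumption.

**(b)** $s=\min\{5,d-1\}$, if (A4) holds and all marginals have densities $\rho_j\in C^1(\mathbb R)$ with $|\rho_j(\theta)|+|\rho_j'(\theta)|\le C(1+|\theta|)^{-3}$.

**(c)** $s=\lfloor2d/3\rfloor+1$, for almost every orthogonal matrix $U$, if the original data are normal with mean $\mu$ and nonsingular covariance matrix $AA^\top$ and are written as $\mu+AU\xi$ with standard normal $\xi\in\mathbb R^d$.

*Proof.* The first estimate follows from (3) and Propositions 2 and 4. The second follows from (1) and the first estimate with a slightly larger $\alpha$. Note that $\alpha(r,|u|)=\frac12$ exactly when $|u|\le2r+3$.

For (a), take $r=0$.

For (b), take $r=1$. Condition (A4) implies (A4$_1$) for every $u\ne D$.

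For (c), take $r=d-|u|$. The normals are multiples of $U^\top A^\top a$, where $a$ ranges over a finite set. An independent family of at most $r$ of them spans a uniformly distributed subspace of dimension at most $d-|u|$. Almost surely this subspace meets $\mathbb R^u\times\{0\}$ only at $0$. So (A4$_r$) holds for almost every $U$, simultaneously for all $u$. Finally, $|u|\le2(d-|u|)+3$ means $|u|\le2d/3+1$. ∎

**Remarks.**

1. In case (b) with $d\ge3$, property (i) shows that the projections $P_{-u}f_x$ with $|u|\le2$ have mixed weak derivatives of polynomial growth in $\operatorname{int}B$. Under our tail assumptions this recovers the theorem of Leövey and Römisch.
2. Without a geometric condition their conclusion fails, as $f=|\xi_1+\xi_2|$ shows. So (a) cannot be obtained from square integrable mixed derivatives.
3. Assumption (A2) requires more moments than their theorem does. This is necessary for our conclusion, already for $f=\xi_1$, because $W_2^\alpha(0,1)\subset L_p(0,1)$ for $1/p=1/2-\alpha$.

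### Convex integrands

If $q$ is deterministic, $f_x$ is convex. The next result uses only convexity and Lipschitz continuity. It thus also covers nonlinear convex recourse, and its constant does not depend on the number of pieces.

**Theorem 6.** Let $P$ be as in Section 3, with moments of each order bounded uniformly in $j$. Let $f:B\to\mathbb R$ be convex and Lipschitz in $\xi_j$ with constant $L_j$, where $1\ge L_1\ge L_2\ge\dots>0$. Put $\gamma_j=L_j^{1/3}$. Then for $0<\alpha<\frac12$,

$$\|g^{(3)}-I_d(g)\|_{\alpha,\gamma}^2\le C\Big(1+\sum_{j=1}^dL_j^{1/3}\Big)^3,$$

where $C$ depends only on $\alpha$ and the moment bounds.

*Proof.* Let $1\le|u|\le3$. The function $F=P_{-u}f$ is convex and has the same Lipschitz constants. If $F$ is smooth, then $|\partial_i\partial_jF|^2\le\partial_i^2F\,\partial_j^2F$ and $\int\partial_i^2F\,d\xi_i\le2L_i$. The Cauchy-Schwarz inequality gives

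$$V_{\{i,j\}}(F;B_R)\le4R\sqrt{L_iL_j}.$$

Mollification and continuity extend this to general $F$. It is a quantitative form of the fact that second derivatives of convex functions are measures (see Dudley 77). Clearly also $V_{\{i\}}(F;B_R)\le2RL_i$.

We repeat the proof of Proposition 2 with $w=u$. Let $l=\max u$, and take $w_2=\{l\}$ if $|u|\ge2$. For $u=\{l\}$, $\{i,l\}$ and $\{i,j,l\}$, respectively, the sum in (4) is at most $CR^2$ times

$$L_l^2,\qquad L_iL_l,\qquad L_l\sqrt{L_iL_j}.$$

Each of these numbers is at most $\prod_{j\in u}\gamma_j^2$. Outside $\Omega$ we use $|\Delta_uF|\le4L_l|\xi_l-\xi_l'|$ and $L_l^2\le\prod_{j\in u}\gamma_j^2$. For $\alpha<\alpha'<\frac12$ it follows that

$$\|H_kg\|_2^2\le C4^{-\alpha'|k|}\prod_{j\in u}\gamma_j^2\qquad(\operatorname{supp}k=u).$$

By (1), $\|g_u\|^2_{\alpha,\gamma}\le C\prod_{j\in u}\gamma_j$. Now sum over $u$. ∎

### Can the orders be increased?

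**Example.** Let $r\ge0$, $s\ge2r+4$, $d\ge s+r$ and $u=\{1,\dots,s\}$, and let $P$ be standard normal. Put $\eta=\xi_u$ and $\zeta=U_0\xi_{-u}\in\mathbb R^r$, where $U_0$ has orthonormal rows. Choose

- the vertices $b_0,\dots,b_r$ of a simplex in $\mathbb R^r$ with $0$ in its interior,
- a linear map $Z:\mathbb R^s\to\mathbb R^r$,
- a linear form $\Lambda$ on $\mathbb R^s$ with positive coefficients.

Put $\lambda_i(\xi)=\langle b_i,\zeta-Z\eta\rangle-\Lambda(\eta)$. For $r=0$ this means $\lambda_0=-\Lambda$. Then

$$f(\xi)=\max\{0,\lambda_0(\xi),\dots,\lambda_r(\xi)\}=\min\{y_{r+1}:\ y_{r+1}-y_i=\lambda_i(\xi)\ (0\le i\le r),\ y\ge0\}$$

is a two-stage integrand satisfying (A1), (A2) and (A3$_r$).

It also satisfies (A4$_r$). Put $\lambda_{-1}=0$. The normals are multiples of differences $\nabla\lambda_i-\nabla\lambda_j$, so at most $r$ of them define a disconnected graph on $\{-1,0,\dots,r\}$. A linear combination of them has the form $\sum_ic_i\nabla\lambda_i$, where $c$ sums to zero on each component of the graph. If the entries of this combination outside $u$ vanish, then $c$ is an affine dependence of $0,b_0,\dots,b_r$. In a nonzero dependence, $c_0,\dots,c_r$ have the same strict sign, so no nonempty proper subset of the entries sums to zero. Hence $c=0$, and the combination vanishes.

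**Proposition 7.** In the example, $g_u\notin W^{\alpha(r,s)}_{2,\mathrm{mix}}$. Moreover, for each $t$ there is $c>0$ such that every scrambled $(t,m,d)$-net in base 2 with large $m$ satisfies

$$\big(\mathbb E|Q_n(G)-I_d(G)|^2\big)^{1/2}\ge c\,n^{-1/2-\alpha(r,s)}\qquad\text{for }G\in\{g_u,\,g^{(s)},\,g\}.$$

*Proof.* Put $\Gamma(\zeta)=\max_i\langle b_i,\zeta\rangle$. Then

$$f=\Gamma(\zeta-Z\eta)-\Lambda(\eta)+\big(\Lambda(\eta)-\Gamma(\zeta-Z\eta)\big)_+.$$

Integrate over $\zeta$. For $\Lambda(\eta)\le0$ the last term vanishes, and for $\Lambda(\eta)>0$ we substitute $\zeta=Z\eta+\Lambda(\eta)\zeta'$ in it. With $\rho$ the standard normal density on $\mathbb R^r$, this gives

$$P_{-u}f=A_0+A_1\Lambda_+^{r+1},\qquad A_1(\eta)=\int(1-\Gamma(\zeta'))_+\,\rho\big(Z\eta+\Lambda(\eta)\zeta'\big)\,d\zeta'.$$

Both $A_0$ and $A_1$ are smooth, and $A_1>0$.

The function $\tilde\Lambda=\Lambda\circ\varphi^{-1}$ vanishes at the centre $z^*$ of $[0,1]^s$. Its gradient $\nu$ there has positive entries, and we may assume that $\nu_1$ is the smallest. Let $k(l)$ have the entries $l+1$ on $u$ and 0 elsewhere. We identify its cells with the dyadic cubes $E\subset[0,1]^s$ of side $2^{-l}$.

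Let $z^E$ be the upper corner of $E$, and put $\beta_E=2^l\tilde\Lambda(z^E)$. The smooth part $A_0$ contributes $O(2^{-ls})$ to $c_{k(l)}(E)$, and $s>r+1$. Taylor expansion of $\tilde\Lambda$ therefore gives

$$c_{k(l)}(E)=\pm2^{-l(r+1)}\big(A_1(0)\Psi(\beta_E)+o(1)\big)$$

as $l\to\infty$ and $z^E\to z^*$, uniformly for bounded $\beta_E$. Here

$$\Psi(\beta)=\int_{[0,1]^s}(\beta-\langle\nu,\tau\rangle)_+^{r+1}\prod_{j}\operatorname{sgn}(\tfrac12-\tau_j)\,d\tau.$$

Let $0<\beta\le\nu_1$. Without the signs, the integral equals $c_0\beta^{s+r+1}$ for some $c_0>0$. Its part over $\{\tau_j\ge\frac12\}$ equals $c_0(\beta-\nu_j/2)_+^{s+r+1}\le c_0(\beta/2)^{s+r+1}$. Thus

$$\Psi(\beta)\ge c_0\beta^{s+r+1}(1-s2^{-s-r})>0.$$

By continuity, $\Psi$ has a positive lower bound on $[\epsilon,\nu_1+2\epsilon]$ for some $\epsilon>0$.

Fix a sufficiently small neighbourhood of $z^*$. Along a row of cubes in direction $e_1$ in this neighbourhood, $\beta_E$ increases in steps of at most $\nu_1+\epsilon$. For at least $c2^{l(s-1)}$ rows it passes from negative values to values above $\epsilon$. Each such row contains a cube with $\beta_E\in[\epsilon,\nu_1+2\epsilon]$. So for large $l$,

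$$\|H_{k(l)}g\|_2^2\ge c\,2^{l(s-1)}\,2^{-ls}\,2^{-2l(r+1)}=c\,2^{-(2r+3)l}.\tag{10}$$

By (1), this proves the first assertion.

Now let $l_0=\lceil m/s\rceil$. Each $k(l_0)$-cell contains at most $2^t$ points of the net, so at least $n2^{-t}$ cells are occupied. If an occupied $k(l)$-cell has $M_{k(l)}(E)=0$, its points lie in at least two of its dyadic subcubes. One occupied subcube then contains at most half of them. A cell with exactly one point has $M_{k(l)}(E)=\pm1$. After at most $t$ steps we thus reach a cell with nonzero sum, and so

$$\sum_{l=l_0}^{l_0+t}\sum_EM_{k(l)}(E)^2\ge n2^{-t}.$$

By (2) and (10), the variance is at least $cn^{-1-(2r+3)/s}$. ∎

Consequently, for $d\ge4$ none of the three orders in Theorem 5 can be increased:

- For (a), take $r=0$ and $s=4$.
- For (b) with $d\le6$, take $r=0$ and $s=d$. For $d\ge7$, take $r=1$, $s=6$, $b_0=-b_1=1$, $Z=2\Lambda$ and $U_0=(1,\dots,1)/\sqrt{d-6}$. In both cases (A4) holds.
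- For (c), take $s=\lfloor2d/3\rfloor+2$, $r=d-s$ and $U_0=I$. Every small linear perturbation of $\lambda_0,\dots,\lambda_r$ has the same form, because $Z$ and $\Lambda$ are determined by the invertible system $\langle b_i,Z\eta\rangle+\Lambda(\eta)=-\lambda_i(\eta,0)$. So the example persists for all $U$ near the identity, a set of positive measure.

## 6 QMC quadrature error estimates

In each of the cases (a)–(c), the randomized lattice rule of Section 2, with $\alpha$ close to $\frac12$, integrates $g_x^{(s)}$ with root mean square error $O(n^{-1+\delta})$. In the setting of Theorem 6, the constant for $g^{(3)}$ does not depend on $d$ if $\sum_{j\ge1}L_j^{1/3}<\infty$.

For optimal values the supremum over $x$ must stand inside the expectation. If $P_n$ gives mass $1/n$ to each scenario $\varphi^{-1}(z^i)$, then

$$|v(P)-v(P_n)|\le\sup_{x\in X}|I_d(g_x)-Q_n(g_x)|.\tag{11}$$

**Theorem 8.** Let $Q_n$ be based on a scrambled $(t,m,d)$-net in base 2 with fixed $t$, and let $\delta>0$. Under the assumptions of the first part of Theorem 5,

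$$\Big(\mathbb E\sup_{x\in X}|Q_n(g_{x,u})|^2\Big)^{1/2}\le Cn^{-1/2-\alpha(r,|u|)+\delta}.\tag{12}$$

In each of the cases (a)–(c), with $e_s=\sup_{x\in X}\|f_x-f_x^{(s)}\|_{L_2(P)}$,

$$\big(\mathbb E|v(P)-v(P_n)|^2\big)^{1/2}\le Cn^{-1+\delta}+C_0\,e_s\,n^{-1/2+\delta}.\tag{13}$$

The constant $C_0$ depends only on $\delta$, $t$, $d$ and $X$.

*Proof.* Let $G_x$ be either $g_{x,u}$ or $g_x-g_x^{(s)}$, and let $p$ be a large power of 2. Cover $X$ by at most $C_Xn^{m_1}$ balls of radius $1/n$ with centres in $X$. The bound (5) carries over to ANOVA terms. Estimating the maximum over the centres by their $\ell_p$-sum, we get

$$\Big\|\sup_x|Q_n(G_x)|\Big\|_2\le\frac Cn+(C_Xn^{m_1})^{1/p}\sup_x\|Q_n(G_x)\|_p.$$

Lemma 1 gives, with $C_1=C_1(p,t,d)$,

$$\|Q_n(G_x)\|_p\le C_1\sum_{|k|>m-t}|k|^{C_1}\big(n^{-1/2}\|H_kG_x\|_2+n^{-1+1/p}\|H_kG_x\|_p\big).$$

By Theorem 5 with $r=0$, we have $\|H_kG_x\|_2\le C2^{-|k|/(3d)}$. Also $\|H_kG_x\|_{2p}\le\|g_x\|_{2p}\le C$. By Hölder's inequality, $\|H_kG_x\|_p$ decays geometrically in $|k|$, uniformly in $x$. The $L_p$-terms thus contribute $O(n^{-1+1/p})$.

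For $G_x=g_{x,u}$, Theorem 5 bounds the contribution of the $L_2$-terms by $Cn^{-1/2-\alpha(r,|u|)+\delta/2}$. Taking $p>2(m_1+1)/\delta$ proves (12).

For $G_x=g_x-g_x^{(s)}$, use $\|H_kG_x\|_2\le e_s$ if $|k|\le3dm$, and the geometric bound otherwise. The $L_2$-terms then contribute at most $C_2m^{C_2}e_sn^{-1/2}+Cn^{-1}$, where $C_2=C_2(p,t,d)$. Together with (11), and with (12) for $1\le|u|\le s$, this proves (13). ∎

If $d_S(\varepsilon)\le s$ for all $x\in X$, then $e_s\le\sqrt\varepsilon\sup_x\sigma(f_x)$. Without any assumption on the effective dimension, (11) and (12) with $r=0$ give the root mean square error $O(n^{-1/2-3/(2d)+\delta})$ for optimal values when $d\ge3$. This requires only (A1) and (A2).

## 7 Conclusions

- For independent data with all moments, the rate $O(n^{-1+\delta})$ holds for the third order ANOVA approximation of every linear two-stage integrand satisfying (A1), without densities or a geometric condition.
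- With decaying $C^1$ densities, the geometric condition (A4) gives order $\min\{5,d-1\}$. For normal data, almost every factorization gives order $\lfloor2d/3\rfloor+1$. For $d\ge4$ all three orders are sharp, both for mixed smoothness and for scrambled nets in base 2.
- Apart from Theorem 6 and its consequence for lattice rules, our constants for two-stage integrands depend on $d$. The results do not cover shifted lattice rules with a fixed generator.
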